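\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,upgreek,times}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\var}{var}
\newcommand{\T}{\mathbb{T}}
\newcommand{\se}{\widehat{se}}

\begin{document}

\title{How many seeds does a central limit theorem need?\\ A sharp exponent for network driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorems of Li and Rohe for network driven sampling require $m\lambda_2^2<1$, where $m$ is the number of referrals per participant and $\lambda_2$ is the second eigenvalue of the network. This paper determines how many seeds it takes to dispense with that requirement. We use the Markov model, with $s$ independent stationary seeds that each start a complete $m$-tree of height $h$. Fix $m^{-1/2}<\lambda<1$. For the sample average to be asymptotically normal uniformly over networks with $|\lambda_2|\le\lambda$, and over bounded features with variance bounded below, the critical number of seeds is $e^{\kappa h+o(h)}$, where
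\[
\kappa=\frac4\uppi\int_0^{\arccos(1/(\lambda\sqrt m))}\arccosh(\sqrt m\cos\phi)\,d\phi .
\]
When $s\to\infty$ with a smaller exponent, we construct simple regular graphs with a binary feature on which no centering and scaling gives a normal limit. With a larger exponent, the central limit theorem holds, and the standard error computed between seeds is consistent. The same exponent governs the Volz-Heckathorn estimator when no degree is far below the average. The critical number of seeds exceeds the worst-case design effect by a power of the sample size.
\end{abstract}

\section{Introduction}

A network driven sample begins with some initial participants, the seeds, and grows by referral. The best known instance is Respondent-Driven Sampling (RDS), which is used to survey populations at risk for HIV \citep{heckathorn}. Its estimates are often reported with a standard error and a normal confidence interval. This paper asks which sampling designs justify the normal approximation.

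In the Markov model of RDS \citep{goel}, the answer depends on the number $m$ of referrals per participant and on the second eigenvalue $\lambda_2$ of the network. \citet{rohe} showed that the design effect can grow like $(m\lambda_2^2)^h$ over $h$ waves when $m\lambda_2^2>1$. \citet{lirohe} proved central limit theorems for $m\lambda_2^2<1$, and their simulations indicate that no scaling gives a normal limit above this threshold. Using the branching process theory of \citet{kesten}, \citet{yan} showed that the limit above the threshold is a mixture that depends on the seed. Related limit theorems hold for bifurcating Markov chains \citep{bitseki}. One remedy is to change the estimator to generalized least squares, which needs the covariance of the sample or a model for it \citep{roch}. All of these theorems keep the transition kernel fixed while the sample grows.

Another remedy is to keep the estimator and use more seeds. Some studies already draw their seeds by probability sampling; see \citet{fellows}. Independent seeds give independent referral trees, and on a fixed network any diverging number of them restores normality (Proposition \ref{prop:few}). However, a fixed network is eventually much smaller than the sample. A guarantee that does not depend on the size of the population has to be uniform over networks. We know of no earlier result on how many seeds such a guarantee needs.

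We find the exact exponential rate for complete $m$-trees, independent stationary seeds, and bounded features with variance bounded below. A natural guess is that the number of seeds only has to outgrow the design effect. On the exponential scale, this is enough for blockmodels with $o(h)$ blocks. Theorem \ref{thm:lower} shows that it is not enough in general. The counterexample has two small, cohesive groups, each tied to the rest of the population by a long corridor of intermediate groups. The shape of the corridor solves Abel's tautochrone equation. Theorem \ref{thm:upper} shows that no network has a worse exponent. It rests on Theorem \ref{thm:spread}, a sharp bound on how far the iterates of a bounded function under a reversible Markov chain can concentrate.

Section \ref{sec:main} states these results and describes the construction. Section \ref{sec:compare} compares the critical number of seeds to the design effect. The appendices contain the proofs.

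\section{Notation}

A \textbf{network} is a finite, connected, undirected graph $G$ on $V=\{1,\dots,N\}$ with weights $w_{ij}=w_{ji}\ge0$. Loops are allowed. A simple graph has no loops, and its weights are zero or one. Put $deg(i)=\sum_jw_{ij}$ and $\bar d=N^{-1}\sum_i deg(i)$. The transition matrix $P_{ij}=w_{ij}/deg(i)$ is reversible with respect to $\pi_i=deg(i)/(N\bar d)$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The upright letter $\uppi$ denotes $3.14159\ldots$

Throughout, an integer $m\ge2$ and a number $\lambda\in(m^{-1/2},1)$ are fixed. Order the eigenvalues of $P$ as $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$. We call $G$ a \textbf{$\lambda$-network} if $|\lambda_2|\le\lambda$.

Let $\T$ be the complete $m$-tree of height $h$ with root $0$. A node $\tau$ has wave $|\tau|$ and, if $\tau\ne0$, parent $p(\tau)$. In the $(\T,P)$-walk \citep{benjamini}, the seed $X_0$ has law $\pi$. Given the earlier waves, the $X_\tau$ in the next wave are drawn independently from the rows $P(X_{p(\tau)},\cdot)$. The sample consists of $s$ independent copies $X^{(1)},\dots,X^{(s)}$ of this walk, so its size is $n=s|\T|$.

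A feature is a function $y:V\to\mathbb R$, with population mean $\mu=N^{-1}\sum_iy(i)$. The tree averages, the sample average and its standard error are given by
\[
\hat\mu_j=\frac1{|\T|}\sum_{\tau\in\T}y(X^{(j)}_\tau),\qquad
\hat\mu=\frac1s\sum_{j=1}^s\hat\mu_j,\qquad
\se^2=\frac1{s^2}\sum_{j=1}^s(\hat\mu_j-\hat\mu)^2 .
\]
A statistic whose denominator vanishes is set to zero.

All limits are as $h\to\infty$. The number $s$, the network and the feature may all depend on $h$. The letters $c$ and $C$ denote positive constants that do not depend on $h$ and may change between lines. We write $A\asymp B$ when $cB\le A\le CB$.

\section{Main Results}\label{sec:main}

Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(m,\lambda)=\frac4\uppi\int_0^{\arccos(1/(\lambda\sqrt m))}\arccosh(\sqrt m\cos\phi)\,d\phi .
\end{equation}
The first theorem is the lower bound on the number of seeds.

\begin{theorem}\label{thm:lower}
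Suppose that $s\to\infty$ and $\limsup h^{-1}\log s<\kappa$. There is a sequence of simple, regular $\lambda$-networks, with features $y:V\to\{0,1\}$ and $\mu=1/2$, such that the following hold along every subsequence.
\begin{enumerate}
\item[(a)] There are no numbers $\alpha_h$ and $\beta_h>0$ for which $(\hat\mu-\alpha_h)/\beta_h\to N(0,1)$ in distribution.
\item[(b)] The statistic $(\hat\mu-\mu)/\se$ does not converge to $N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

On a regular graph, the inverse probability weighted and Volz-Heckathorn estimators both equal $\hat\mu$, so Theorem \ref{thm:lower} covers them. The second theorem shows that $\kappa$ cannot be increased.

\begin{theorem}\label{thm:upper}
Suppose that $\liminf h^{-1}\log s>\kappa$. For every sequence of $\lambda$-networks, and every sequence of features with $\|y\|_\infty\le C$ and $\var_\pi(y)\ge c$,
\[
\frac{\hat\mu-E_\pi(y)}{\sqrt{\var(\hat\mu)}}\to N(0,1)\ \text{ in distribution},\qquad
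\frac{\se^2}{\var(\hat\mu)}\to1\ \text{ in probability}.
\]
\end{theorem}

The sequences are arbitrary, so this convergence is uniform. Nothing is assumed about $N$, the smallest $\pi_i$, or the size of the eigenfunctions.

Normality is threatened by rare seeds that have a large effect on their descendants. The effect of a seed on wave $h$ is $P^hy$. The next theorem limits how much of this function can sit in a tall spike.

\begin{theorem}\label{thm:spread}
For every $\sigma>\kappa/2$ there are $c>0$ and $h_0$, depending only on $m,\lambda,\sigma$, with the following property. Let $h\ge h_0$, and let $y$ be a feature on a $\lambda$-network with
\begin{equation}\label{eq:hyp}
E_\pi(y)=0,\qquad\|y\|_\infty\le1,\qquad\|P^hy\|_2\le m^{-h/2}.
\end{equation}
Then $m^{h/2}P^hy=f_1+f_2$, where $\|f_1\|_2\le e^{-ch}$ and $\|f_2\|_\infty\le e^{\sigma h}$.
\end{theorem}

Theorem \ref{thm:spread} is false for $\sigma<\kappa/2$. Otherwise, the proof of Theorem \ref{thm:upper} would contradict Theorem \ref{thm:lower}.

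\subsection{Consequence for the Volz-Heckathorn estimator}

The estimator of \citet{volz} and its standard error between seeds are given by
\[
\hat\mu_{VH}=\frac1H\sum_{j,\tau}\frac{y(X^{(j)}_\tau)}{deg(X^{(j)}_\tau)},\qquad
\se_{VH}^2=\frac1{H^2}\sum_{j}\Big(\sum_{\tau}\frac{y(X^{(j)}_\tau)-\hat\mu_{VH}}{deg(X^{(j)}_\tau)}\Big)^2,
\]
where $H=\sum_{j,\tau}1/deg(X^{(j)}_\tau)$.

\begin{corollary}\label{cor:vh}
Suppose that $\liminf h^{-1}\log s>\kappa$. For every sequence of $\lambda$-networks with $\min_i deg(i)\ge c\bar d$, and features $y:V\to[0,1]$ with $N^{-1}\sum_i(y(i)-\mu)^2\ge c$,
\[
(\hat\mu_{VH}-\mu)/\se_{VH}\to N(0,1)\quad\text{in distribution.}
\]
\end{corollary}

The examples in Theorem \ref{thm:lower} meet these conditions on the degrees and the feature, and they have $\se_{VH}=\se$. Thus $\kappa$ is sharp here too.

\subsection{The extremal blockmodel}\label{sec:block}

For $r>0$ and $z\in\mathbb C$, let
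\[
g_r(z)=\arccosh\frac{|z-r|+|z+r|}{2r}.
\]
This is the Green function of $[-r,r]$. It equals $\eta\ge0$ exactly on the ellipse $z=r\cosh(\eta+\mathrm i\xi)$, $\xi\in\mathbb R$. It is nonincreasing in $r$, and nondecreasing in $|\mathrm{Re}\,z|$ and in $|\mathrm{Im}\,z|$. For real $x$, it is $\arccosh\max(1,|x|/r)$. Define the profile
\[
\rho(t)=\frac1{\sqrt m\cos(\uppi t/2)},\qquad0\le t<1,
\]
and let $t_\lambda$ solve $\rho(t_\lambda)=\lambda$. Equation \eqref{eq:kappa} then reads
\begin{equation}\label{eq:kappa2}
\kappa=2\int_0^{t_\lambda}g_{\rho(t)}(1)\,dt .
\end{equation}

\begin{lemma}\label{lem:abel}
For every real $x$, $\int_0^1g_{\rho(t)}(x)\,dt=\log^+(\sqrt m|x|)$.
\end{lemma}

\begin{proof}
Put $k=\sqrt m|x|$. Both sides vanish if $k\le1$. If $k>1$, Fubini's theorem turns the left side into
\[
\frac2\uppi\int_1^k\int_0^{\arccos(1/u)}\frac{\cos\phi\,d\phi}{\sqrt{u^2-1-u^2\sin^2\phi}}\,du=\frac2\uppi\int_1^k\frac{\uppi}{2u}\,du=\log k.\qedhere
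\]
\end{proof}

Differentiating the lemma gives $\int_{\rho(t)<x}(1-\rho(t)^2/x^2)^{-1/2}dt=1$ for all $x>m^{-1/2}$. This is an Abel equation of the kind that defines the tautochrone: a travel time is independent of the starting level $x$.

Here is an informal picture of the example in Theorem \ref{thm:lower}. The nodes with $y=1$ form a path of $O(h)$ blocks, and the nodes with $y=0$ form its mirror image. The two paths meet at their first and largest blocks. Near block $th$, referrals behave like a biased walk with spectral radius $\rho(t)$. Block sizes therefore shrink by a factor of about $\exp(-2g_{\rho(t)}(1))$ per step. The last block retains many of its own referrals, which creates a slow eigenfunction concentrated near it. Lemma \ref{lem:abel} ensures that the other eigenfunctions of the corridor add too little variance to mask this one. The corridor can continue until $\rho(t)$ approaches $\lambda$. By \eqref{eq:kappa2}, the last block then holds a fraction of about $e^{-\kappa h}$ of the population. We stop when this fraction is about $1/s$. A handful of seeds then land in the last blocks, and each moves $\hat\mu$ by an amount comparable to its standard deviation.

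\section{Comparing the number of seeds to the design effect}\label{sec:compare}

Lemma \ref{lem:abel} at $x=\lambda$ and at $x=1$, together with \eqref{eq:kappa2}, gives
\[
\log(m\lambda^2)<\kappa<\log m .
\]
The worst-case design effect over $\lambda$-networks has order $(m\lambda^2)^h$ \citep{rohe}, so $e^{\kappa h}$ is exponentially larger. The contrast is greatest just above the threshold. As $m\lambda^2\downarrow1$ with $m$ fixed, $\log(m\lambda^2)$ vanishes linearly, whereas
\[
\kappa\sim\frac4\uppi\arccosh(\sqrt m)\,\sqrt{m\lambda^2-1}.
\]
Neither fixed networks nor small blockmodels reveal this behavior.

\begin{proposition}\label{prop:few}
In Theorem \ref{thm:upper}, the condition on $s$ can be replaced by either of the following.
\begin{enumerate}
\item[(a)] The network does not depend on $h$, and $s\to\infty$.
\item[(b)] The matrix $P$ has $o(h)$ distinct eigenvalues, and $\liminf h^{-1}\log s>\log(m\lambda^2)$.
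\end{enumerate}
\end{proposition}

Case (b) includes every network whose weights depend only on membership in $o(h)$ blocks. In terms of the sample size, the critical number of seeds is $n^{\gamma+o(1)}$, with $\gamma=\kappa/(\kappa+\log m)<1/2$. Table \ref{tab} compares $\gamma$ to the exponent that case (b) gives.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$\lambda$&0.72&0.75&0.80&0.90&0.93\\\hline
Sufficient with $o(h)$ blocks&0.05&0.15&0.26&0.41&0.44\\
Critical over all $\lambda$-networks&0.23&0.35&0.42&0.48&0.49
\end{tabular}
\caption{The power of $n$ in the number of seeds when $m=2$, to two decimals. The threshold is $\lambda=1/\sqrt2\approx0.707$.}\label{tab}
\end{table}

\section{Discussion}

The condition $m\lambda_2^2<1$ of \citet{lirohe} can be traded for more seeds, but a uniform guarantee is expensive. With two referrals and $\lambda=0.75$, it already takes about $n^{0.35}$ seeds. This holds even though the seeds are drawn at random, all degrees are equal and the prevalence is one half. \citet{fellows} identifies hidden bottlenecks as a reason that RDS standard errors are too small. Theorem \ref{thm:lower} shows that hidden structure can also defeat the normal approximation when the seeds are numerous and the true standard error is known.

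The results have several limits. They do not decide the boundary case $h^{-1}\log s\to\kappa$, and they treat only complete $m$-trees. They describe the worst case, and we have not tried to make the populations in Theorem \ref{thm:lower} small. Finally, they concern the usual estimators. They do not rule out valid inference from fewer seeds by other methods.

\appendix

\section{Proof of Theorem \ref{thm:lower}}

We build a tridiagonal matrix, turn it into a Markov chain, show that one seed can have a large effect, and realize the chain on a simple regular graph. We begin with a standard martingale decomposition, which Appendix \ref{app:upper} also uses. \citet{lirohe} use a related decomposition by waves.

For a list $f=(f_0,\dots,f_h)$ of real functions on $V$, define
\[
\mathcal M(f)=f_h(X_0)-E_\pi(f_h)+\sum_{\tau\ne0}\big\{f_{h-|\tau|}(X_\tau)-Pf_{h-|\tau|}(X_{p(\tau)})\big\}.
\]

\begin{lemma}\label{lem:mart}
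For every integer $q\ge1$,
\[
E\mathcal M(f)^2\le\sum_{k=0}^hm^{h-k}\|f_k\|_2^2,\qquad
E\mathcal M(f)^{2q}\le C_q\Big(\sum_{k=0}^hm^{h-k}\|f_k\|_\infty^2\Big)^q .
\]
On a $\lambda$-network with $E_\pi(y)=0$, put $S=\sum_{\tau\in\T}y(X_\tau)$ and $F_k=\sum_{j=0}^k(mP)^jy$. Then $S=\mathcal M(F)$, $E(S\mid X_0)=F_h(X_0)$, and
\[
ES^2\ge(1-\lambda^2)\sum_{k=0}^hm^{h-k}\|F_k\|_2^2 .
\]
\end{lemma}

\begin{proof}
In breadth-first order, the terms of $\mathcal M(f)$ are martingale differences. The root term has variance $\var_\pi(f_h)$. For $k<h$, each of the $m^{h-k}$ terms in wave $h-k$ has variance $\|f_k\|_2^2-\|Pf_k\|_2^2$. This gives the first bound, and the Azuma--Hoeffding inequality gives the second. With $F_{-1}=0$ we have $F_k-mPF_{k-1}=y$, so collecting the terms at each node gives $S=\mathcal M(F)$. The last bound follows from $\|PF_k\|_2\le\lambda\|F_k\|_2$.
\end{proof}

\subsection{The corridor}

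By \eqref{eq:kappa2}, there is $t_0\in(0,t_\lambda)$ with
\begin{equation}\label{eq:t0}
2\int_0^{t_0}g_{\rho(t)}(1)\,dt>\limsup h^{-1}\log s .
\end{equation}
Put $\lambda_0=\rho(t_0)$ and fix $\Lambda\in(\lambda_0,\lambda)$. For $1\le i\le t_0h$, let $\rho_i=\rho(i/h)$ and $b_i=\rho_i/2$. Define polynomials by
\[
u_1=1,\qquad b_iu_{i+1}(x)+b_{i-1}u_{i-1}(x)=xu_i(x),
\]
where $b_0=u_0=0$. Note that $|u_i(-x)|=|u_i(x)|$.

\begin{lemma}\label{lem:rec}
If $1\le k\le t_0h$ and $x>\rho_k$, then
\[
\exp g_{\rho_i}(x)\le\frac{u_{i+1}(x)}{u_i(x)}\le\frac x{b_i}\qquad(1\le i\le k).
\]
Moreover, $u_{k+1}(\Lambda)\le C\exp\sum_{i=1}^kg_{\rho_i}(\Lambda)$.
\end{lemma}

\begin{proof}
The numbers $R_i=b_iu_{i+1}/u_i$ satisfy $R_1=x$ and $R_{i+1}=x-b_i^2/R_i$. The numbers
\[
R_i^*=b_i\exp g_{\rho_i}(x)=\tfrac12\Big(x+\sqrt{x^2-\rho_i^2}\Big)
\]
decrease with $i$ and satisfy $R_i^*=x-b_i^2/R_i^*$. The differences $d_i=R_i-R_i^*$ therefore obey
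\[
d_1=x-R_1^*\ge0,\qquad d_{i+1}=\frac{b_i^2}{R_iR_i^*}\,d_i+(R_i^*-R_{i+1}^*).
\]
By induction $R_i^*\le R_i\le x$, which is the first claim. For $x=\Lambda$, the coefficient of $d_i$ is at most $(\lambda_0/\Lambda)^2<1$. Summing the recursion gives $\sum_id_i\le\Lambda/(1-\lambda_0^2/\Lambda^2)$. Hence $\prod_iR_i/R_i^*\le\exp(2\sum_id_i/\Lambda)\le C$.
\end{proof}

Let $L$ be the first index with $u_L(1)^2\ge s$. For large $h$, Lemma \ref{lem:rec} and \eqref{eq:t0} show that $L$ exists, that $2\le L\le t_0h+1$, and that $s\le u_L(1)^2\le4ms$. Write $u(x)=(u_1(x),\dots,u_L(x))^T$, and let $|\cdot|$ be the Euclidean norm. For $x\in\{\Lambda,1\}$, successive coordinates grow by a factor of at least $\exp g_{\lambda_0}(\Lambda)>1$. Thus
\begin{equation}\label{eq:last}
|u(x)|\asymp u_L(x)\qquad\text{for }x\in\{\Lambda,1\}.
\end{equation}

Let $J$ be the symmetric $L\times L$ matrix whose only nonzero entries are
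\[
J_{i,i+1}=J_{i+1,i}=b_i\quad(i<L),\qquad J_{LL}=\Lambda-b_{L-1}\frac{u_{L-1}(\Lambda)}{u_L(\Lambda)}>0 .
\]
Then $Ju(\Lambda)=\Lambda u(\Lambda)$. Without the entry $J_{LL}$, the matrix has norm at most $\rho_{L-1}\le\lambda_0$. By interlacing, all eigenvalues of $J$ other than $\Lambda$ lie in $[-\rho_{L-1},\rho_{L-1}]$. The eigenspace of any eigenvalue $x$ is spanned by $u(x)$. We claim that
\begin{equation}\label{eq:weights}
|u(x)|\ge c\max(1,\sqrt m|x|)^h\ \text{ for eigenvalues }x\ne\Lambda,\qquad
|u(\Lambda)|\le Ce^{-ch}(\sqrt m\Lambda)^h .
\end{equation}

For the first bound, let $k\le L-2$ count the indices $i$ with $\rho_i<|x|$. The function $t\mapsto g_{\rho(t)}(x)$ is nonincreasing, is at most $g_{\rho(0)}(1)$, and vanishes for $t\ge(k+1)/h$. Lemmas \ref{lem:rec} and \ref{lem:abel} give
\[
\log|u_{k+1}(x)|\ge\sum_{i=1}^kg_{\rho_i}(x)\ge h\log^+(\sqrt m|x|)-g_{\rho(0)}(1).
\]
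For the second bound, the same lemmas and \eqref{eq:last} give
\[
\log|u(\Lambda)|\le C+h\int_0^{t_0}g_{\rho(t)}(\Lambda)\,dt=C+h\log(\sqrt m\Lambda)-h\int_{t_0}^1g_{\rho(t)}(\Lambda)\,dt .
\]
The last integral is positive because $\Lambda>\rho(t_0)$.

\subsection{The Markov chain}

Let $\psi=(I-J)^{-1}e_1=\sum_{k\ge0}J^ke_1$. Its coordinates are positive, and $1\le|\psi|\le1/(1-\Lambda)$. The recurrence gives $(I-J)u(1)=\zeta e_L$ for some number $\zeta$. Since $\|J\|=\Lambda<1$, we have $|\zeta|\asymp|u(1)|\asymp\sqrt s$. Also $1=e_1^Tu(1)=\zeta\psi_L$. Therefore $\psi_L^2\asymp1/s$.

On the states $(i,\epsilon)\in\{1,\dots,L\}\times\{-1,1\}$, put the weights
\[
w_{(i,\epsilon),(j,\epsilon')}=\psi_iJ_{ij}\psi_j\,1\{\epsilon=\epsilon'\}+\tfrac12\psi_1\,1\{i=j=1\}.
\]
Because $J\psi=\psi-e_1$, the state $(i,\epsilon)$ has degree $\psi_i^2$ and stationary probability $\psi_i^2/(2|\psi|^2)$. Send $v\in\mathbb R^L$ to the function $(i,\epsilon)\mapsto\epsilon|\psi|v_i/\psi_i$. This is an isometry onto the functions in $L^2(\pi)$ that are odd in $\epsilon$, and it carries $J$ to $P$. In the same way, $P$ acts on even functions as $J+\psi_1^{-1}e_1e_1^T$. That matrix has the eigenvalue $1$, and by interlacing its other eigenvalues lie in $[-\Lambda,\Lambda]$. Hence $|\lambda_2|=\Lambda<\lambda$.

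Take $y=(1+y')/2$, where $y'(i,\epsilon)=\epsilon$. Define $S$ and $F_k$ from $y'$ as in Lemma \ref{lem:mart}. The law of $S$ is symmetric. Under the isometry, $y'$ corresponds to $\psi/|\psi|$. Its coefficient on the unit eigenvector $u(x)/|u(x)|$ is
\[
\omega(x)=\frac1{(1-x)\,|\psi|\,|u(x)|}\asymp\frac1{|u(x)|}.
\]
Let $f$ be the function corresponding to $u(\Lambda)/|u(\Lambda)|$. By \eqref{eq:weights} and $L\le h+1$,
\[
\|(mP)^ky'-\omega(\Lambda)(m\Lambda)^kf\|_2^2\le Chm^k\qquad(0\le k\le h).
\]
Put $A_k=\omega(\Lambda)\sum_{j=0}^k(m\Lambda)^j$. Summing the last bound, and using \eqref{eq:weights} again,
\[
\|F_k-A_kf\|_2\le C\sqrt h\,m^{k/2},\qquad A_k\asymp(m\Lambda)^{k-h}A_h,\qquad A_h\ge ce^{ch}m^{h/2}.
\]
Since $m\Lambda^2>1$, Lemma \ref{lem:mart} gives
\[
ES^2\le CA_h^2\sum_{k=0}^h(m\Lambda^2)^{k-h}+Ch^2m^h\le CA_h^2 .
\]

Consider the state $*=(L,1)$, which has $\pi_*\asymp1/s$. By \eqref{eq:last}, $\sqrt{\pi_*}f(*)\ge c$. Also
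\[
\sqrt{\pi_*}\,|F_h(*)-A_hf(*)|\le\|F_h-A_hf\|_2=o(A_h).
\]
With $B=A_h\sqrt s$, it follows that $E(S\mid X_0=*)\ge cB$ and $E(S^2\mid X_0=*)\le ES^2/\pi_*\le CB^2$. Apply the Paley--Zygmund inequality to $|S|$ given $X_0=*$. For all large $h$, we obtain
\begin{equation}\label{eq:jump}
s\,ES^2\le CB^2,\qquad s\Pr(|S|>cB)\ge c .
\end{equation}

\subsection{A simple regular graph}

Fix $h$. The eigenvalues and the law of $S$ are continuous in the weights. We can thus make the weights rational while keeping the symmetry in $\epsilon$, the inequality $|\lambda_2|<\lambda$, and \eqref{eq:jump} with its constants changed by at most a factor of two.

Choose an integer $M$ such that $M\pi_a$ is an integer for every state $a$. Replace $a$ by $M\pi_a$ points. For a point $u$ of $a$ and a point $v$ of $a'$, set $Q_{uv}=P_{aa'}/(M\pi_{a'})$. The matrix $Q$ is symmetric and stochastic, and its nonzero eigenvalues are those of $P$.

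We now use random Cayley graphs, in the manner of \citet{alon}. Let $D$ be a large integer such that every $DQ_{uv}$ is an integer. Let $\mathcal G$ be a vector space over $\mathbb F_2$ with $D^3\le|\mathcal G|<2D^3$. For each unordered pair $u,v$, including $u=v$, draw a list $\mathcal A_{uv}=\mathcal A_{vu}$ of $DQ_{uv}$ independent uniform elements of $\mathcal G$. With probability tending to one as $D\to\infty$, each list has distinct nonzero entries and
\[
\Big|\sum_{x\in\mathcal A_{uv}}\chi(x)\Big|\le\lambda D/M
\]
for all $u,v$ and all nontrivial characters $\chi$. The latter follows from Hoeffding's inequality and a union bound. Fix such lists, and join $(u,x)$ to $(v,x')$ when $x+x'\in\mathcal A_{uv}$.

This graph is simple and $D$-regular. On functions of the form $f(u)\chi(x)$, its transition matrix acts as $Q$ if $\chi$ is trivial. Otherwise it acts as an $M\times M$ matrix with entries bounded by $\lambda/M$. So the graph is a $\lambda$-network. Its walk projects to the walk on the states $(i,\epsilon)$. Lifting $y$ to the graph gives $\mu=1/2$ and preserves the law of $S$.

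\begin{remark}
The chance that some node is sampled twice is at most $n^2/D$, and $D$ can be as large as we wish. Theorem \ref{thm:lower} therefore also holds when seeds and referrals are drawn without replacement.
\end{remark}

\subsection{Failure of normality}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We have $\hat\mu-\mu=\sum_jS_j/(2n)$, where $S_1,\dots,S_s$ are independent copies of $S$.

(a) Suppose that $(\sum_jS_j-\alpha_h)/\beta_h\to N(0,1)$ along a subsequence. Zero is a median of $\sum_jS_j$, so $\alpha_h/\beta_h\to0$ and we may take $\alpha_h=0$. Fatou's lemma and \eqref{eq:jump} give $\beta_h\le CB$.

Let $\varphi(t)=E\cos(tS/\beta_h)$. Then $\varphi(t)^s\to e^{-t^2/2}$ uniformly on $[0,2]$, so by continuity $\varphi$ is eventually positive there. Since $s\to\infty$, we get $s(1-\varphi(t))\to t^2/2$ uniformly. Therefore
\[
sE\{1-\cos(tS/\beta_h)\}^2=2s(1-\varphi(t))-\tfrac12s(1-\varphi(2t))\to0
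\]
uniformly on $[0,1]$. For each $\delta>0$, the integral $\int_0^1(1-\cos tx)^2dt$ is bounded away from zero on $|x|\ge\delta$. Hence $s\Pr(|S|>\delta\beta_h)\to0$ for every $\delta>0$. This contradicts \eqref{eq:jump}.

(b) Let $a_j=S_j/(\sum_kS_k^2)^{1/2}$ and $Z=\sum_ja_j$. When $\se>0$, we have $(\hat\mu-\mu)/\se=Z/\sqrt{1-Z^2/s}$. If the statistic converges to $N(0,1)$ along a subsequence, then so does $Z$.

Given the $|S_j|$, the signs of the nonzero $S_j$ are independent and fair. Thus $EZ^6$ is bounded and $EZ^4\le3-2E\sum_ja_j^4$. Convergence would therefore force $E\sum_ja_j^4\to0$. However, \eqref{eq:jump} gives $\Pr(\max_j|S_j|>cB)\ge1-e^{-c}$, and $\Pr(\sum_jS_j^2>KB^2)\le C/K$ for every $K>0$. Taking $K$ large shows that $E\sum_ja_j^4$ stays away from zero.
\end{proof}

\section{Proof of Theorem \ref{thm:spread}}

For $\sigma\ge0$ and $f:V\to\mathbb C$, define
\[
\|f\|_{(\sigma)}=\min\big\{\|f_1\|_2+e^{-\sigma h}\|f_2\|_\infty:\ f=f_1+f_2\big\}.
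\]
This norm is Peetre's $K$-functional. It is nonincreasing in $\sigma$ and is at most $\|f\|_2$. We bound this norm of the resolvent $(z-P)^{-1}y$ while raising $\sigma$ in small steps. An $L^p$ estimate gives the decay that we need outside a certain region of the plane, and the maximum principle carries it inside. A contour integral then recovers $P^hy$.

The reduction of the $L^p$ estimate to two points follows the continuous-time argument of \citet{liskevich}. \citet{gouezel} combine a similar symmetrization with convexity to bound the entropy of random walks. The use of Chebyshev polynomials in a reversible operator goes back to \citet{carne}. For subharmonic functions we refer to \citet{ransford}.

\subsection{A family of ellipses}

For $0<r<1$, put $a(r)=g_r(1)=\arccosh(1/r)$ and
\[
\theta_r(z)=\frac{g_r(z)}{a(r)},\qquad
\Theta_r(z)=\inf_{0<r'\le r}\theta_{r'}(z),\qquad
\theta(z)=\inf_{0<r'<1}\theta_{r'}(z).
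\]
The set $\{\theta_r\le\vartheta\}$ is the filled ellipse with semi-axes $r\cosh(\vartheta a(r))$ and $r\sinh(\vartheta a(r))$. For $\vartheta=1$, the semi-axes are $1$ and $\sqrt{1-r^2}$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] We have $0\le\theta\le\Theta_r\le1$. The function $\Theta_r(z)$ is jointly continuous. The function $\theta$ is continuous on $\mathbb C\setminus\{\pm1\}$ and positive off $[-1,1]$.
\item[(b)] For $0<\vartheta<1$, the set $\{(z,r):0<r<1,\ \theta_r(z)\le\vartheta\}$ is convex.
\item[(c)] If $\theta(z)<\Theta_r(z)$, then $|z|\le1$, and $\Theta_{r'}(z)=\theta_{r'}(z)$ for all $r'\le r$.
\item[(d)] For $0\le x<1$, $\Theta_r(x)=\theta_r(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $r\to0$, $\theta_r\to1$ locally uniformly on $\mathbb C\setminus\{0\}$. This gives the claims about $\Theta_r$ away from $z=0$. At $z=0$, use $0\le\Theta_r\le\theta_r$ and $\theta_r(0)=0$. As $r\to1$, $\theta_r\to\infty$ locally uniformly off $[-1,1]$, so $\theta$ is continuous and positive there. At $x\in(-1,1)$, use $0\le\theta\le\theta_r$ with $r>|x|$, for which $\theta_r(x)=0$.

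(b) The support function of $\{\theta_r\le\vartheta\}$ in the direction $e^{\mathrm i\phi}$ is $r\Phi(1/r)$, where
\[
\Phi(u)=\sqrt{\cosh^2(\vartheta\arccosh u)-\sin^2\phi},\qquad u>1 .
\]
At $u=\cosh t$, the derivative of $\cosh(\vartheta\arccosh u)$ is $\vartheta\sinh(\vartheta t)/\sinh t$. This decreases in $t$, because $t\coth t$ increases. Also $v\mapsto\sqrt{v^2-\sin^2\phi}$ is increasing and concave on $v\ge1$. So $\Phi$ is concave, and hence so is $r\mapsto r\Phi(1/r)$. The set in (b) is the intersection over $\phi$ of the convex sets $\{\mathrm{Re}(ze^{-\mathrm i\phi})\le r\Phi(1/r)\}$.

(c) Let $r'\le r$. There is $r''>r$ with $\theta_{r''}(z)<\Theta_r(z)\le\Theta_{r'}(z)\le1$. The ellipses with $\vartheta=1$ lie in the unit disc and shrink as their parameter grows. Hence $|z|\le1$ and $\theta_{r'}(z)\le1$, which settles the case $\Theta_{r'}(z)=1$. Otherwise, take any $\vartheta\in(\Theta_{r'}(z),1)$. The set of $u$ with $\theta_u(z)\le\vartheta$ contains $r''$ and some point of $(0,r']$. By (b), it contains $r'$. Now let $\vartheta\downarrow\Theta_{r'}(z)$.

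(d) If $x\le r$, both sides vanish. If $x>r$, then $\Theta_r(x)>0=\theta(x)$, and (c) applies.
\end{proof}

\subsection{Two estimates}

\begin{lemma}\label{lem:step}
Let $z\notin\mathbb R$ and $0<\vartheta<\theta(z)$. There is $C=C(z,\vartheta)$ such that, for every network, every $y$ with $\|y\|_\infty\le1$, and all $0\le\sigma\le\sigma'$, the function $w=(z-P)^{-1}y$ satisfies
\[
\|w\|_{(\sigma')}\le Ce^{-\vartheta(\sigma'-\sigma)h}\max\big(\|w\|_{(\sigma)},e^{-\sigma h}\big).
\]
\end{lemma}

\begin{proof}
Let $p=2/(1-\vartheta)$, and let $\mathcal W$ be the closure of $\bigcup_r\{\theta_r\le\vartheta\}$. By Lemma \ref{lem:geom}, $\mathcal W$ is convex, contains $[-1,1]$, and lies at a distance $d>0$ from $z$.

Take $f:V\to\mathbb C\setminus\{0\}$, and write $f(j)/f(i)=\exp(2t_{ij}/p+\mathrm i\xi_{ij})$ with $t_{ij},\xi_{ij}$ real. Averaging the terms $(i,j)$ and $(j,i)$ by reversibility gives
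\[
E_\pi\big(Pf\cdot\bar f|f|^{p-2}\big)=\sum_{i,j}\pi_iP_{ij}\,\frac{|f(i)|^p+|f(j)|^p}2\cdot\frac{\cosh(\vartheta t_{ij}-\mathrm i\xi_{ij})}{\cosh t_{ij}} .
\]
The last fraction lies in $[-1,1]$ if $t_{ij}=0$. Otherwise it lies on the ellipse $\theta_r=\vartheta$ with $r=1/\cosh t_{ij}$. By convexity, the sum belongs to $\|f\|_p^p\,\mathcal W$. Therefore
\begin{equation}\label{eq:range}
d\,\|f\|_p^p\le E_\pi\big(|(z-P)f|\,|f|^{p-1}\big).
\end{equation}
By continuity, \eqref{eq:range} holds for all $f$.

Let $M=\max(\|w\|_{(\sigma)},e^{-\sigma h})$, $\ell=2Me^{\sigma h}\ge2$, and $A=\{|w|>\ell\}$. We can write $w=f_1+f_2$ with $\|f_1\|_2\le M$ and $\|f_2\|_\infty\le\ell/2$. Chebyshev's inequality then gives $\pi(A)\le e^{-2\sigma h}$.

Put $f=w1_A$. The function $(z-P)f=y-(z-P)(w1_{A^c})$ is bounded by $(|z|+2)\ell$. By \eqref{eq:range} and H\"older's inequality,
\[
\|f\|_p\le C\ell\,\pi(A)^{1/p}\le CMe^{\vartheta\sigma h}.
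\]
Splitting $f$ according to whether $|f|$ exceeds $\|f\|_pe^{(1-\vartheta)\sigma'h}$ gives $\|f\|_{(\sigma')}\le2e^{-\vartheta\sigma'h}\|f\|_p$. Finally, $\|w1_{A^c}\|_{(\sigma')}\le e^{-\sigma'h}\ell=2Me^{-(\sigma'-\sigma)h}$. Adding these two bounds proves the lemma.
\end{proof}

The second estimate is a form of Hartogs' lemma.

\begin{lemma}\label{lem:hartogs}
Let $v_h$ be subharmonic and locally uniformly bounded above on an open set $\Omega\subset\mathbb C$, and let $b$ be continuous on $\Omega$. If $\limsup v_h\le b$ on $\Omega\setminus\mathbb R$, then $\limsup\max_K(v_h-b)\le0$ for every compact $K\subset\Omega$.
\end{lemma}

\begin{proof}
Let $z_h\to z\in K$ along a subsequence. For small $\delta$, $v_h(z_h)$ is at most the average of $v_h$ over the disc of radius $\delta$ about $z_h$. The real line has zero area. By the reverse Fatou lemma, $\limsup v_h(z_h)$ is at most the average of $b$ over the disc of radius $\delta$ about $z$. Let $\delta\to0$.
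\end{proof}

We apply this to logarithms of norms of analytic vector-valued functions. These are subharmonic, or identically $-\infty$, since a norm is a supremum of moduli of linear functionals.

\subsection{The induction}

\begin{lemma}\label{lem:induct}
Let $0<r_1\le\dots\le r_\nu<1$ and $\delta_1,\dots,\delta_\nu>0$ satisfy
\begin{equation}\label{eq:budget}
\sum_{i=1}^\nu\delta_ig_{r_i}(x)\le\log^+(\sqrt m|x|)\qquad(-\lambda\le x\le\lambda).
\end{equation}
Put $\sigma_j=\sum_{i\le j}\delta_ia(r_i)$ and $\Psi_j=\sum_{i\le j}\delta_ia(r_i)\Theta_{r_i}$. Take $\lambda$-networks and features satisfying \eqref{eq:hyp}, indexed by any infinite set of values of $h$. Then $w_h(z)=(z-P)^{-1}y$ satisfies
\[
U_j(z):=\limsup h^{-1}\log\|w_h(z)\|_{(\sigma_j)}\le-\Psi_j(z)\qquad(z\notin\mathbb R,\ 0\le j\le\nu).
\]
\end{lemma}

\begin{proof}
For $j=0$, use $\|w_h(z)\|_2\le1/|\mathrm{Im}\,z|$. Assume the claim for $j-1$. Since $\Psi_{j-1}\le\sigma_{j-1}$, Lemma \ref{lem:step} with $\vartheta\uparrow\theta(z)$ gives
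\begin{equation}\label{eq:defect}
U_j\le-\Psi_j+\Delta\ \text{ off }\mathbb R,\qquad\text{where }\Delta=\delta_ja(r_j)(\Theta_{r_j}-\theta)\ge0 .
\end{equation}
It remains to treat $\mathcal D=\{z\ne\pm1:\Delta(z)>0\}$. By Lemma \ref{lem:geom}, this is an open subset of the unit disc, and $\Delta=0$ on $\partial\mathcal D\setminus\{\pm1\}$. By part (c) of that lemma and continuity,
\[
\Psi_j=q:=\sum_{i\le j}\delta_ig_{r_i}\qquad\text{on }\overline{\mathcal D}.
\]

The Chebyshev polynomial $T_k$ satisfies $\sinh(kg_r(z))\le|T_k(z/r)|\le e^{kg_r(z)}$. Define
\[
Q_h(z)=\prod_{i\le j}T_{\lfloor\delta_ih\rfloor}(z/r_i).
\]
Then $|Q_h|\le e^{hq}$ everywhere, and $h^{-1}\log|Q_h|\to q$ off $\mathbb R$. By \eqref{eq:budget}, $Q_h(x)^2\le1+m^hx^{2h}$ on $[-\lambda,\lambda]$. The spectral theorem and \eqref{eq:hyp} give $\|Q_h(P)y\|_2^2\le2$. Now set
\begin{equation}\label{eq:W}
W_h(z)=Q_h(z)w_h(z)-(z-P)^{-1}Q_h(P)y .
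\end{equation}
The second term has $L^2$ norm at most $\sqrt2/|\mathrm{Im}\,z|$. Since $(Q_h(z)-Q_h(x))/(z-x)$ is a polynomial in $z$ and $x$, $W_h$ is a polynomial in $z$. Thus $v_h=h^{-1}\log\|W_h\|_{(\sigma_j)}$ is subharmonic on $\mathbb C$. By \eqref{eq:W}, it is bounded above uniformly in $h$ on each circle $|z|=R\ge2$, and hence inside that circle.

Equations \eqref{eq:defect} and \eqref{eq:W} give
\[
\limsup v_h\le\max(0,\,q-\Psi_j+\Delta)\qquad\text{off }\mathbb R .
\]
The right side is continuous on $\mathbb C\setminus\{\pm1\}$ and vanishes on $\partial\mathcal D\setminus\{\pm1\}$. By Lemma \ref{lem:hartogs}, $\limsup\max_Kv_h\le0$ for every compact $K\subset\partial\mathcal D\setminus\{\pm1\}$.

To handle $\pm1$, fix $\varepsilon>0$ and add the subharmonic function $\varepsilon\log(|z^2-1|/2)$ to $v_h$. The added term is nonpositive on the unit disc and tends to $-\infty$ at $\pm1$. So the maximum of the sum over $\partial\mathcal D$ has upper limit at most zero. Applying the maximum principle and then letting $\varepsilon\to0$ gives $\limsup v_h\le0$ on $\mathcal D$. By \eqref{eq:W}, $U_j\le-q=-\Psi_j$ on $\mathcal D\setminus\mathbb R$.
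\end{proof}

\subsection{The contour integral}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:spread}}]
Define $\delta>0$ by $\sigma=\kappa/2+\delta a(\lambda)$, and put
\[
\Psi(z)=\int_0^{t_\lambda}a(\rho(t))\Theta_{\rho(t)}(z)\,dt+\delta a(\lambda)\Theta_\lambda(z).
\]
For $0<\eta\le1$, let $\Gamma$ be the ellipse $z=\lambda\cosh(\eta+\mathrm i\xi)$. We claim that if $\eta$ is small, then
\begin{equation}\label{eq:contour}
\Psi(z)>\log(\sqrt m|z|)\qquad(z\in\Gamma).
\end{equation}
This is clear when $\sqrt m|z|<1$, so assume $m^{-1/2}\le|z|\le2$.

Put $x=\lambda|\cos\xi|\le|\mathrm{Re}\,z|$. The monotonicity of $g_r$ and Lemma \ref{lem:geom}(d) give $\Theta_r(z)\ge\Theta_r(x)=\theta_r(x)$. Since $x\le\lambda$, Lemma \ref{lem:abel} shows that the integral in $\Psi(z)$ is at least $\log^+(\sqrt mx)$. On the other hand, $|z|^2=x^2+\lambda^2\sinh^2\eta$, so
\[
\log(\sqrt m|z|)\le\log^+(\sqrt mx)+\tfrac m2\sinh^2\eta .
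\]
Choose $r_0\in(0,\lambda)$ such that $\theta_r\ge1/2$ on $m^{-1/2}\le|z|\le2$ for all $r\le r_0$. For $r_0\le r\le\lambda$, we have $\theta_r(z)\ge g_\lambda(z)/a(r_0)=\eta/a(r_0)$. Thus $\Theta_\lambda(z)\ge\min(1/2,\eta/a(r_0))$. For small $\eta$, the last term of $\Psi$ therefore exceeds $\frac m2\sinh^2\eta$. This proves \eqref{eq:contour}. Fix such an $\eta$.

Next we discretize. For $i<\nu$, let $\delta_i=t_\lambda/(\nu-1)$ and $r_i=\rho(it_\lambda/(\nu-1))$. Let $\delta_\nu=\delta$ and $r_\nu=\lambda$. A right-endpoint Riemann sum of a nonincreasing function is at most its integral, and $g_\lambda=0$ on $[-\lambda,\lambda]$. So Lemma \ref{lem:abel} gives \eqref{eq:budget}, and \eqref{eq:kappa2} gives $\sigma_\nu\le\sigma$. By Lemma \ref{lem:geom}(a), $\Psi_\nu\to\Psi$ uniformly on $\Gamma$ as $\nu\to\infty$. We can thus fix $\nu$ and $c>0$, depending only on $m,\lambda,\sigma$, with
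\[
\Psi_\nu(z)\ge\log(\sqrt m|z|)+2c\qquad(z\in\Gamma).
\]

Take any sequence as in Lemma \ref{lem:induct}. Because $E_\pi(y)=0$, the function $w_h$ is analytic off $[-\lambda,\lambda]$, and $\|w_h(z)\|_2\le1/\mathrm{dist}(z,[-\lambda,\lambda])$. Lemmas \ref{lem:induct} and \ref{lem:hartogs} give
\[
\max_{z\in\Gamma}\,(\sqrt m|z|)^h\,\|w_h(z)\|_{(\sigma)}\le e^{-2ch+o(h)} .
\]
By Cauchy's formula, $P^hy=(2\uppi\mathrm i)^{-1}\oint_\Gamma z^hw_h(z)\,dz$. Hence $\|m^{h/2}P^hy\|_{(\sigma)}\le e^{-ch}$ for all large $h$ in the sequence. If no $h_0$ worked for all networks and features, the exceptions would form a sequence that violates this bound. Taking real parts of an optimal decomposition completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper}, Corollary \ref{cor:vh} and Proposition \ref{prop:few}}\label{app:upper}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
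After centering and scaling, assume $E_\pi(y)=0$, $\|y\|_\infty\le1$ and $\|y\|_2\ge c$. Use $S$ and $F_k$ from Lemma \ref{lem:mart}, and put
\[
v^2=ES^2,\qquad B=\max\Big(1,\ \max_{0\le k\le h}m^{k/2}\|P^ky\|_2\Big).
\]
That lemma gives $m^{-k/2}\|F_k\|_2\le Cm^{-h/2}v$. Since $(mP)^ky=F_k-F_{k-1}$ and $\|F_0\|_2\ge c$, it follows that $Bm^{h/2}\le Cv$.

Choose $\sigma>\kappa/2$ and $\varepsilon>0$ such that $s\ge e^{(2\sigma+\varepsilon)h}$ for large $h$. For large $h$ and all $k\le h$, we can write
\begin{equation}\label{eq:split}
m^{k/2}P^ky=B(f_k'+f_k''),\qquad\|f_k'\|_2\le e^{-ch},\qquad\|f_k''\|_\infty\le e^{\sigma h}.
\end{equation}
Indeed, if $k\le2\sigma h/\log m$, take $f_k'=0$. For larger $k$, apply Theorem \ref{thm:spread} to $y/B$, with $k$ in place of $h$.

Multiplying \eqref{eq:split} by $m^{k/2}$ and summing gives $F_k=F_k'+F_k''$, where
\[
\|F_k'\|_2\le CBm^{k/2}e^{-ch},\qquad\|F_k''\|_\infty\le CBm^{k/2}e^{\sigma h}.
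\]
So $S=S'+S''$ with $S'=\mathcal M(F')$ and $S''=\mathcal M(F'')$. By Lemma \ref{lem:mart},
\[
E(S')^2\le Chv^2e^{-2ch},\qquad E(S'')^{2q}\le C_q\big(hv^2e^{2\sigma h}\big)^q .
\]
For $t>0$, comparing $|S'|$ with $|S''|$ shows that
\[
S^21\{|S|>2t\}\le4(S')^2+4(S'')^21\{|S''|>t\}\le4(S')^2+4t^{2-2q}(S'')^{2q}.
\]
Take $t=\delta v\sqrt s$ with $\delta>0$ fixed. Then
\[
v^{-2}E\big(S^21\{|S|>2\delta v\sqrt s\}\big)\le Che^{-2ch}+C_{q,\delta}\,h^qe^{2\sigma h-(q-1)\varepsilon h},
\]
which tends to zero when $q$ is large.

This is Lindeberg's condition for the independent tree sums $S_1,\dots,S_s$. It implies that $\sum_jS_j/(v\sqrt s)\to N(0,1)$. It also implies that $\sum_jS_j^2/(sv^2)\to1$ in probability: the terms with $|S_j|>\delta v\sqrt s$ contribute $o(1)$ in mean, and the rest of this ratio has variance at most $\delta^2$. Finally,
\[
\frac{\se^2}{\var(\hat\mu)}=\frac{\sum_jS_j^2-s^{-1}(\sum_jS_j)^2}{sv^2}\to1\quad\text{in probability}.\qedhere
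\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:vh}}]
Let $u(i)=\bar d/deg(i)$ and $y'=(y-\mu)u$. Both functions are bounded, $E_\pi(u)=1$ and $E_\pi(y')=0$. Moreover,
\[
\|y'\|_2\ge\|y'\|_1=\frac1N\sum_i|y(i)-\mu|\ge\frac1N\sum_i(y(i)-\mu)^2\ge c .
\]
So Theorem \ref{thm:upper} applies to $y'$.

Let $Y_j$ and $U_j$ be the averages of $y'$ and $u$ over tree $j$, and put $v^2=\var(Y_1)$. The $U_j$ are independent and bounded, so $s^{-1}\sum_jU_j\to1$ in probability. Hence $\hat\mu_{VH}-\mu=\sum_jY_j/\sum_jU_j=O_p(v/\sqrt s)$. Also,
\[
\frac{\hat\mu_{VH}-\mu}{\se_{VH}}=\frac{\sum_jY_j}{\big(\sum_j\{Y_j-(\hat\mu_{VH}-\mu)U_j\}^2\big)^{1/2}} .
\]
By the triangle inequality, the denominator is $(\sum_jY_j^2)^{1/2}+O_p(v)=v\sqrt s\,(1+o_p(1))$. The result follows from Slutsky's theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:few}}]
Normalize $y$ as in the proof of Theorem \ref{thm:upper}.

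(a) On a fixed network, $\|F_k\|_\infty\le C\|F_k\|_2$. Lemma \ref{lem:mart} then gives $ES^4\le C(ES^2)^2$, which implies Lindeberg's condition as $s\to\infty$.

(b) Let $x_1,\dots,x_K$ be the distinct eigenvalues of $P$ other than $1$. Newton's interpolation formula for $x^k$ at these points gives
\[
P^ky=\sum_{i=0}^{K-1}c_{k,i}\prod_{l=1}^i(P-x_l)\,y,\qquad|c_{k,i}|\le\binom ki\lambda^{k-i},
\]
where the bound is the mean value theorem for divided differences. Each factor $P-x_l$ has norm at most $2$ on $L^\infty$. Since $K=o(h)$, uniformly in $k\le h$,
\[
m^{k/2}\|P^ky\|_\infty\le(\sqrt m\lambda)^h\sum_{i<K}\binom hi(2/\lambda)^i=(\sqrt m\lambda)^he^{o(h)} .
\]
Thus \eqref{eq:split} holds with $f_k'=0$ for every $\sigma>\frac12\log(m\lambda^2)$. The rest of the proof of Theorem \ref{thm:upper} applies unchanged.
\end{proof}

\end{document}
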